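# Counting Equal Spikes Along a Growing Sample: One Gap, Two Gaps or Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimator of Passemier and Yao counts the spikes of a high-dimensional covariance matrix by stopping at the first small gap between sample eigenvalues, or at the first two consecutive small gaps. It is consistent in probability even when spikes are equal. We ask whether it eventually stops making errors as observations and variables are added to a single data set. With one gap and a repeated spike it does not, whatever the thresholds: two sample eigenvalues keep returning to each other, as a planar random walk returns to the origin. With two gaps it does, and we find both ends of the range of valid thresholds. The upper end is given by an integral test, and the lower end is an explicit multiple of $n^{-2/3}(\log n)^{2/3}$. Three gaps are necessary and sufficient for the expected number of errors to be finite for all multiplicities.

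## 1. Introduction

Johnstone's spiked population model [Joh01] describes a few signals observed through many noisy variables. The observations are independent copies of
$$\mathsf x(t)=\mathsf A f(t)+\sigma z(t),\tag{1}$$
where $f(t)\in\mathbb R^{q_0}$ holds the signals and $z(t)$ is real Gaussian white noise. The eigenvalues $\alpha_1\ge\dots\ge\alpha_{q_0}$ of $\mathsf A^T\mathsf A$ are the spikes. The problem is to estimate their number $q_0$ when the dimension $p$ is comparable to the sample size $n$.

Several estimators come from random matrix theory. Kritchman & Nadler [KN09] compare sample eigenvalues with Tracy–Widom quantiles, and Onatski [Ona10] looks for the last large gap between them. Bai, Choi & Fujikoshi [BCF18] and Chakraborty, Mukherjee & Chakrabarti [CMC20] prove strong consistency of information criteria under separation conditions. Passemier & Yao [PY12, PY14] stop at the first small gap, and prove consistency in probability. In [PY14] they also propose waiting for two consecutive small gaps, on the intuition that this is more robust. Their theorem does not distinguish the two rules.

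We ask a question that does distinguish them: *if the estimate is recomputed each time the data set grows, is there a last error?* The answer depends on the number $r$ of consecutive gaps used.

| $r$ | consistent in probability | finitely many errors a.s. | finite expected number of errors |
|---|---|---|---|
| $1$ | yes | no | no |
| $2$ | yes | yes | no |
| $\ge3$ | yes | yes | yes |

Here "yes" means that one threshold sequence works for all supercritical spikes. "No" means that no deterministic sequence works once some multiplicity exceeds $r$.

The explanation is geometric. The sample eigenvalues of a repeated spike behave like those of a small symmetric matrix [BY08], and we show that this matrix moves diffusively with $n$. Real symmetric matrices with an $(r+1)$-fold eigenvalue have codimension
$$\kappa=r(r+3)/2 .$$
Thus one gap corresponds to a walk in dimension 2, which is recurrent, and two gaps to a walk in dimension 5, which is transient.

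The prototypes of our results are the tests of Dvoretzky & Erdős [DE51] and Spitzer [Spi58] for random walks and Brownian motion. The same codimension governs exact eigenvalue collisions of Gaussian matrix processes of fixed size [JN20, SXY21]. These results do not apply here. Our small matrix is a quadratic form in the resolvent of a growing noise matrix, so it is not Gaussian and its increments are not independent.

The lower end of the range of thresholds comes from a law of fractional logarithm. Such laws for the largest eigenvalue are due to Paquette & Zeitouni [PZ17] for the GUE, to Bao et al. [BCEHK25] for Wigner matrices, and to Yang [Yan26] for nested complex covariance matrices. We need one for the gaps of real covariance matrices. We follow the scheme of [PZ17], and obtain the decorrelation step from the Gaussian correlation inequality.

Section 2 states the almost sure results, and Section 3 draws the consequences for tuning the estimator. All proofs are in the appendix.

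## 2. Main results

Each $\mathsf x(t)$ has infinitely many coordinates. At step $n$ we see the first $p=p_n$ coordinates of the first $n$ observations. They form a $p\times n$ matrix $X_n$, and $\mathsf S_n=X_nX_n^T/n$.

**Assumption 1.**

- The sequence $p_n$ is nondecreasing, and $p_n=cn+O(1)$ with $c>0$.
- The coordinates of $f(t)$ are independent of each other and of the noise. They have mean zero, variance one and finite moments of all orders.
- The matrix $\mathsf A$ has finitely many nonzero rows, and every spike exceeds $\sigma^2\sqrt c$.

The condition on the rows is forced if the spikes are not to depend on $p$, since their sum is the squared Frobenius norm of the first $p$ rows of $\mathsf A$. Assumption 1 holds throughout. We write $m_*$ for the largest multiplicity of a spike, with $m_*=0$ if $q_0=0$.

### 2.1. Previous work: consistency in probability

Let $\lambda_{n,1}\ge\lambda_{n,2}\ge\cdots$ be the eigenvalues of $\mathsf S_n$, completed by zeros, and let $\delta_{n,j}=\lambda_{n,j}-\lambda_{n,j+1}$. For a threshold $d_n>0$, put
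$$\hat q_n^{(r)}=\min\{j\ge0:\ \delta_{n,j+1}<d_n,\dots,\delta_{n,j+r}<d_n\}.$$
The cases $r=1,2$ are the estimators $\hat q_n$ and $\hat q_n^*$ of [PY14]. We allow $j=0$, as the proof and the false alarm experiments of that paper do. If the search starts at $j=1$, the failures caused by a repeated spike persist whenever that spike is not the largest.

Gaps between equal spikes have order $n^{-1/2}$, and the first noise gaps have order $n^{-2/3}$. Accordingly, [PY14] proves convergence in probability to $q_0$ when $n^{-2/3}\ll d_n\ll n^{-1/2}$, for symmetric sub-exponential data.

### 2.2. Estimation along a growing sample

The first result shows that one gap is not enough.

**Theorem 1.** *Suppose that $m_*\ge2$, and let $0<\varepsilon<1/3$. Put $\beta_c=(1+\sqrt c)(1+c^{-1/2})^{1/3}$. Almost surely, there are infinitely many $n$ such that*
$$\min_{j<q_0}\delta_{n,j}<\sigma^2n^{-1+\varepsilon}\qquad\text{and}\qquad\delta_{n,q_0+1}>\tfrac12\sigma^2\beta_c\,n^{-2/3}.$$
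*Consequently $\hat q_n^{(1)}\ne q_0$ infinitely often, almost surely, for every choice of thresholds, even one that depends on the data and on the true parameters.*

Indeed, a correct answer requires $\delta_{n,q_0+1}<d_n\le\min_{j\le q_0}\delta_{n,j}$, which is impossible at all large such $n$.

With two or more gaps, underestimation obeys an exact integral test.

**Theorem 2.** *Let $r\ge2$, and let $d_n$ be deterministic with $h_n=\sqrt n\,d_n$ eventually nonincreasing. If $m_*>r$, then*
$$\mathbb P\big(\hat q_n^{(r)}<q_0\text{ infinitely often}\big)=\begin{cases}0&\text{if }\sum_n h_n^{\kappa-2}/n<\infty,\\[2pt]1&\text{if }\sum_n h_n^{\kappa-2}/n=\infty.\end{cases}$$
*If $m_*\le r$, the probability is $0$.*

For $r=2$ the series is $\sum_n\sqrt n\,d_n^3$. With a triple spike, the threshold $n^{-1/2}(\log n)^{-a}$ therefore leads to finitely many underestimates exactly when $a>1/3$.

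The other source of error is a large noise gap.

**Theorem 3.** *Put $e_n=\sigma^2\beta_c\,n^{-2/3}(\log n)^{2/3}$. For every $r\ge1$, almost surely,*
$$\limsup_{n\to\infty}\ \frac1{e_n}\max_{1\le i\le r}\delta_{n,q_0+i}=2^{-2/3}.$$

## 3. On the choice of the threshold and of the number of gaps

By definition,
$$\{\hat q_n^{(r)}\ne q_0\}=\{\hat q_n^{(r)}<q_0\}\cup\Big\{\max_{i\le r}\delta_{n,q_0+i}\ge d_n\Big\}.\tag2$$
Theorems 2 and 3 therefore give the following.

**Corollary.** *Let $r\ge2$ and $d_n=Ce_n$. If $C>2^{-2/3}$, then almost surely $\hat q_n^{(r)}=q_0$ for all large $n$, whatever the multiplicities. If $C<2^{-2/3}$, then almost surely $\hat q_n^{(r)}\neq q_0$ infinitely often.*

The estimator is monotone in $d_n$. Hence the corollary still holds when $\sigma^2$ in $e_n$ is replaced by a strongly consistent estimate, such as $p^{-1}\operatorname{tr}\mathsf S_n$.

The threshold $Cn^{-2/3}\sqrt{2\log\log n}$ used in [PY14] is $o(e_n)$. By Theorem 3 it produces infinitely many errors for every $C$ and $r$, even when the spikes are distinct.

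The next result separates two gaps from three.

**Theorem 4.** *Let $r\ge1$.*

1. *If $m_*>r$, then $\liminf_n n^{\kappa/6}\,\mathbb P(\hat q_n^{(r)}\ne q_0)>0$ for all deterministic thresholds.*
2. *If $d_n=Ce_n$, then $\mathbb P(\hat q_n^{(r)}\ne q_0)=n^{-\gamma+o(1)}$. Here $\gamma=\frac23C^{3/2}$ if $m_*\le r$, and $\gamma=\min\{\frac23C^{3/2},\frac\kappa6\}$ if $m_*>r$.*

For $r=2$ we have $\kappa/6=5/6$. With a triple spike and $C>2^{-2/3}$, the total number of errors is thus almost surely finite but has infinite mean. In particular, the corollary cannot be obtained by summing error probabilities, and it would fail if a fresh sample were drawn for each $n$. For $r\ge3$ we have $\kappa/6\ge3/2$, and the mean is finite as soon as $C>(3/2)^{2/3}$.

## 4. Concluding remarks

The second gap proposed by Passemier and Yao is exactly what their method needs to be strongly consistent in the presence of ties, provided the threshold is raised to the scale $e_n$. A third gap makes the error probabilities summable. These statements are asymptotic, and they do not rank the rules at a given moderate sample size.

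The proofs use Gaussian noise in an essential way. For complex data a double eigenvalue has codimension 3, so we expect one gap to suffice for strong consistency. We do not prove this here.

## Appendix A. Preliminaries

We take $\sigma=1$, write $q=q_0$, and assume that $n$ is large. Constants implied by $\lesssim$, $\asymp$ and $O$ depend only on the model and on fixed parameters. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We write $I_j$ for the set of integers in $[2^j,2^{j+1})$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$, uniformly in any further indices. Such events hold for all large $n$, almost surely. We write $\xi=O_\prec(a)$ if $|\xi|\le n^\varepsilon a$ w.o.p. for every $\varepsilon>0$.

Permuting finitely many observations changes only finitely many $\mathsf S_n$. By the Hewitt–Savage law, *every tail event of the sequence $(\mathsf S_n)$ has probability $0$ or $1$.*

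Let $\ell_j=1+\alpha_j$ and $L=\operatorname{diag}(\ell_1,\dots,\ell_q)$. After a fixed rotation of finitely many coordinates, the singular value decomposition of $\mathsf A$ gives
$$X_n=\begin{pmatrix}L^{1/2}Y_n\\W_n\end{pmatrix},\qquad Y_n=(I-L^{-1})^{1/2}F_n+L^{-1/2}V_n .$$
Here $F_n,V_n,W_n$ are upper left corners of independent arrays $F,V,W$. The arrays $V$ and $W$ are standard Gaussian. The columns of $F$ are i.i.d. centred vectors in $\mathbb R^q$ with identity covariance and all moments.

For deterministic symmetric $D$ and $s\ge2$, Whittle's inequality [Whi60] and polarization give
$$\mathbb E\|Y_nDY_n^T-(\operatorname{tr}D)I\|_F^s\lesssim\|D\|_F^s .\tag3$$
The same holds for $F_n$ and for standard Gaussian row vectors.

We use four groups of results from the literature. Put $b=(1+\sqrt c)^2$ and $\phi(\ell)=\ell+c\ell/(\ell-1)$. On $(1+\sqrt c,\infty)$, the function $\phi$ is strictly increasing and exceeds $b$.

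**Proposition 1** ([BKYY16, Theorems 2.3 and 2.7]). *We have $\lambda_{n,j}=\phi(\ell_j)+O_\prec(n^{-1/2})$ for $j\le q$, and $\lambda_{n,q+1}=b+O_\prec(n^{-2/3})$. Moreover, $n\lambda_{n,q+1}$ differs by $O_\prec(1)$ from the squared norm of the whitened data matrix $\binom{Y_n}{W_n}$.*

Let $G$ be a $P\times N$ standard Gaussian matrix with $P,N\asymp n$, and let $\nu_1\ge\dots\ge\nu_P$ be the eigenvalues of $GG^T$. Put
$$\mu=(\sqrt N+\sqrt P)^2,\qquad\tau=\sqrt\mu\,(N^{-1/2}+P^{-1/2})^{1/3},\qquad\zeta_i=(\nu_i-\mu)/\tau .$$
When $G=W_n$ we write $\mu_n,\tau_n,\zeta_{n,i}$. Then $\tau_n\sim\beta_cn^{1/3}$.

**Proposition 2.**

- (a) *$\zeta_1$ converges in law to the Tracy–Widom distribution of order 1, whose support is $\mathbb R$* [Joh01].
- (b) *If $t\to\infty$ and $t=o(n^{2/3})$, then $\mathbb P(\zeta_1>t)=\exp\{-(\frac23+o(1))t^{3/2}\}$.*
- (c) *Let $\mathrm{MP}$ be the Marchenko–Pastur law with ratio $P/N$. If $|z-\mu|=o(n)$ and $\operatorname{Im}z\ge n^{1/4}$, then* [BEKYY14, Theorem 2.4]
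$$\sum_i\frac1{z-\nu_i}=P\int\frac{\mathrm{MP}(dx)}{z-Nx}+O_\prec\Big(\frac1{\operatorname{Im}z}\Big).$$

The lower bound in (b) is [BBBK24, Theorem 1.3(ii)]. Theorem 1.1(ii) there gives the upper bound for complex matrices, with $\frac43$ in place of $\frac23$. To transfer it, superpose independent real Wishart spectra of sizes $(P,N)$ and $(P+1,N+1)$. By [FR01], the second largest point is distributed as the largest complex Wishart eigenvalue of size $(P,N)$. Hence the square of the real tail is at most the complex tail.

**Proposition 3** ([Roy14]). *Two convex sets symmetric about the origin are nonnegatively correlated under any centred Gaussian measure.*

**Proposition 4** ([Won93]). *Fix a real algebraic set of codimension $\kappa$ in a Euclidean space. For $h\le1$, its $h$-neighbourhood has volume $O(h^\kappa)$ inside a unit ball, uniformly in the centre of the ball.*

Since $W_nW_n^T$ is a principal submatrix of $n\mathsf S_n$, its eigenvalues satisfy $n\lambda_{n,q+i}\le\nu_i\le n\lambda_{n,i}$. Proposition 1 also gives $n\lambda_{n,q+1}\ge\nu_1-O_\prec(1)$. Therefore
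$$\frac n{\tau_n}\delta_{n,q+1}\ge\zeta_{n,1}-\zeta_{n,2}-O_\prec(n^{-1/3}),\qquad\frac n{\tau_n}\max_{i\le r}\delta_{n,q+i}\le\zeta_{n,1}-\zeta_{n,q+r+1}.\tag4$$

**Lemma 1.** *Let $G$ be the upper left corner of a larger standard Gaussian matrix $G'$. Form $G^x$ from $G'$ by setting the $(1,1)$ entry to $\sqrt x$, and the other entries in the first row and first column of the corner to $0$. Then, uniformly in $x,y>0$,*
$$\mathbb P(\zeta_2\le0\mid\nu_1=x)\gtrsim1,\qquad\mathbb P(\|G'\|^2>y\mid\nu_1=x)\le\mathbb P(\|G^x\|^2>y).$$

*Proof.* Assume $P\le N$, transposing if necessary. The density of the $\nu_i$ is proportional to $\prod_{i<j}(\nu_i-\nu_j)\prod_i\nu_i^{(N-P-1)/2}e^{-\nu_i/2}$. Let $G_0$ be $G$ without its first row and column. Given $\nu_1=x$, the other eigenvalues are distributed as those of $G_0G_0^T$ under the Gaussian law reweighted by
$$f_x(G_0)=\det(xI-G_0G_0^T)\,\mathbf 1\{\|G_0\|^2<x\}.$$
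The entries outside the corner remain standard Gaussian when the first $P$ rows and the first $N$ columns are rotated. Thus the conditional law of $\|G'\|$ is the law of $\|G^x\|$ under the same reweighting.

Up to a constant factor, $f_x$ is the determinant of $\begin{pmatrix}\sqrt xI&G_0\\G_0^T&\sqrt xI\end{pmatrix}$ where this matrix is positive definite, and zero elsewhere. So $f_x$ is even and log-concave. Applying Proposition 3 to its superlevel sets shows that the reweighting cannot decrease the probability of a symmetric convex set.

The first claim follows by taking the set $\{\|G_0\|^2\le\mu\}$ and using Proposition 2(a). For the second, fix the first row of $G^x$. The set $\{\|G^x\|^2\le y\}$ is convex in the remaining Gaussian entries. It is also symmetric, since changing the sign of all the other rows preserves the norm. ∎

Let $\mathcal G_n=\{\zeta_{n,1}>1,\ \zeta_{n,2}\le0\}$, an event that depends only on $W$. Lemma 1, Proposition 2(a) and (4) give
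$$\mathbb P(\mathcal G_n)\gtrsim1,\qquad\text{and w.o.p. }\ \mathcal G_n\text{ implies }\delta_{n,q+1}>\tfrac12\beta_cn^{-2/3}.\tag5$$

## Appendix B. Proofs of Theorems 1 and 2

Call the sample eigenvalues attached to one spike value a *group*. By Proposition 1, the gaps between different groups and the gap $\delta_{n,q}$ exceed a positive constant w.o.p. Hence, if $d_n\to0$, then w.o.p.
$$\hat q_n^{(r)}<q\iff\text{some group has }r\text{ consecutive internal gaps below }d_n.\tag6$$
This proves Theorem 2 when $m_*\le r$.

Now fix a spike of multiplicity $m>r$, with indices $j_0+1,\dots,j_0+m$. Put $\ell=\ell_{j_0+1}$ and $\theta=\phi(\ell)$, and fix $b'\in(b,\theta)$. Write the corresponding $m$ rows of $Y_n$ as $U_n=\Phi_n+\ell^{-1/2}V_n^\circ$, where $\Phi_n$ comes from $F$ and $V_n^\circ$ from $V$. Define
$$R_n=(\theta I-W_n^TW_n/n)^{-1}\quad\text{if }\|W_n\|^2\le b'n,$$
which holds w.o.p., and $R_n=I$ otherwise. The spectrum of $R_n$ always lies in a fixed compact subset of $(0,\infty)$. The small matrix of the introduction is
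$$M_n=U_nR_nU_n^T-(\operatorname{tr}R_n)I_m .$$

Let $\mathcal D$ be the cone of symmetric $m\times m$ matrices having an eigenvalue of multiplicity at least $r+1$. It is algebraic, because having such a root is an algebraic condition on the characteristic polynomial. Counting the choices of an $(r+1)$-dimensional space of eigenvectors, of the eigenvalue and of the complementary block gives the dimension
$$(r+1)(m-r-1)+1+\tfrac12(m-r-1)(m-r)=\tfrac12m(m+1)-\kappa .$$
Let $\rho(H)$ be the Frobenius distance from $H$ to $\mathcal D$. By Weyl's inequality in one direction, and by moving eigenvalues in the other,
$$\rho(H)\asymp\min_i\big(\lambda_i(H)-\lambda_{i+r}(H)\big).\tag7$$

### B.1. Reduction to the small matrix

The next lemma is a quantitative form of the expansion behind [BY08].

**Lemma 2.** *There is $C_0\ge1$ such that, for fixed $\varepsilon>0$, w.o.p. and for all $d\ge n^{-1+\varepsilon}$,*
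$$\rho(M_n)\le nd/C_0\ \Longrightarrow\ \text{the group has }r\text{ consecutive gaps below }d\ \Longrightarrow\ \rho(M_n)\le C_0nd .$$

*Proof.* For $\lambda>\|W_n\|^2/n$, let $R(\lambda)=(\lambda I-W_n^TW_n/n)^{-1}$ and $T(\lambda)=Y_nR(\lambda)Y_n^T/n-L^{-1}$. The matrix $X_n^TX_n/n-\lambda I$ is congruent to
$$R(\lambda)^{1/2}Y_n^TLY_nR(\lambda)^{1/2}/n-I .$$
It therefore has the same numbers of positive and of zero eigenvalues as $T(\lambda)$. Hence the $j$th largest eigenvalue of $T(\lambda_{n,j})$ is zero for every $j$ in the group.

Put $\gamma_n=n^{-1}\operatorname{tr}R_n^2\asymp1$. By (3), $Y_nR_n^2Y_n^T/n=\gamma_nI+O_\prec(n^{-1/2})$. Also $\lambda_{n,j}-\theta=O_\prec(n^{-1/2})$. Expanding $T$ at $\theta$ gives
$$\gamma_n(\lambda_{n,j}-\theta)=\lambda_j(T(\theta))+O_\prec(n^{-1}).$$

Next, $T(\theta)=n^{-1}(\operatorname{tr}R_n)I-L^{-1}+E$, where $\|E\|=O_\prec(n^{-1/2})$ by (3). The diagonal block of $E$ belonging to the group is $M_n/n$. The distinct eigenvalues of $L^{-1}$ are separated, so deleting the off-diagonal blocks moves the eigenvalues by $O(\|E\|^2)$. Taking differences,
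$$n\gamma_n\,\delta_{n,j_0+i}=\lambda_i(M_n)-\lambda_{i+1}(M_n)+O_\prec(1),\qquad1\le i<m .$$
The lemma follows from (7). ∎

### B.2. Probabilities of near collisions

**Lemma 3.** *Fix $\Lambda\ge1$. Let $\mathsf V$ be an $m\times k$ standard Gaussian matrix, and let $R,B,H$ be deterministic. Assume that $H$ is symmetric, that $R$ is symmetric with spectrum in $[1/\Lambda,\Lambda]$, and that $\|B\|_F\le\Lambda\sqrt k$. Put*
$$M=H+\mathsf VR\mathsf V^T-(\operatorname{tr}R)I+\mathsf VB^T+B\mathsf V^T .$$
*The following hold for large $k$, uniformly in $R,B,H$ and $a>0$.*

1. *Fix $s\ge0$. For every polynomial $Q$ of degree at most two in $\mathsf V$ and any finite number of further independent standard Gaussians,*
$$\mathbb E\big[|Q|^s;\ \rho(M)\le a\big]\lesssim(\mathbb EQ^2)^{s/2}(a/\sqrt k)^\kappa .$$
2. *If $\|H\|_F\le\Lambda\sqrt k$ and $a\le\sqrt k$, then $\mathbb P(\rho(M)\le a)\gtrsim(a/\sqrt k)^\kappa$.*

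*Proof.* Put $\xi=(M-H)/\sqrt k$. For symmetric $T$, the variable $\langle T,\xi\rangle=\operatorname{tr}T\xi$ is centred, with variance
$$k^{-1}\big(2\|T\|_F^2\operatorname{tr}R^2+4\|TB\|_F^2\big)\asymp\|T\|_F^2 .$$
We use the following identity for a standard Gaussian $g$:
$$\mathbb Ee^{i(u(g^2-1)+vg)}=(1-2iu)^{-1/2}\exp\Big(-iu-\frac{v^2}{2(1-2iu)}\Big).\tag8$$
Its modulus is at most $(1+4u^2)^{-1/4}$.

*Part 1.* Normalize $\mathbb EQ^2=1$. For a small constant $\varepsilon_0$ and every symmetric $\Theta$ with $\|\Theta\|_F\le1$, the polynomial
$$\Pi=\varepsilon_0\big(\pm(Q-\mathbb EQ)+\langle\Theta,\xi\rangle\big)$$
has variance at most $1/8$. Write $\Pi=x^TSx-\operatorname{tr}S+w^Tx$, where $x$ collects all the Gaussians. Then $2\|S\|_F^2+|w|^2\le1/8$, so $\mathbb Ee^\Pi\lesssim1$. Under the law reweighted by $e^\Pi$, the vector $x$ is Gaussian with covariance $\Gamma=(I-2S)^{-1}\ge\frac23I$.

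The quadratic part of $\langle T,\xi\rangle$ has matrix $k^{-1/2}T\otimes R$, padded with zeros. After multiplication by $\Gamma^{1/2}$ on both sides, it has at least $k$ eigenvalues of modulus at least $\frac23\|T\|/(\Lambda\sqrt k)$. By (8), the characteristic function of $\xi$ under the reweighted law has modulus at most
$$\Big(1+\frac{\|T\|^2}{\Lambda^2k}\Big)^{-k/4}\le\Big(1+\frac{\|T\|^2}{\Lambda^2k_0}\Big)^{-k_0/4},\qquad k\ge k_0:=m(m+1)+1 .\tag9$$
This is integrable, so the reweighted density of $\xi$ is bounded by a constant. Letting $\Theta$ range over a countable dense set, we obtain
$$\mathbb E\big[e^{\varepsilon_0|Q-\mathbb EQ|};\ \xi\in dy\big]\lesssim e^{-\varepsilon_0\|y\|_F}\,dy .$$

Now $|Q|^s\lesssim e^{\varepsilon_0|Q-\mathbb EQ|}$, and $\rho(M)\le a$ says that $\xi$ lies within $a/\sqrt k$ of a translate of $\mathcal D$. If $a\le\sqrt k$, cover the space by a lattice of unit balls and sum the bounds of Proposition 4. If $a>\sqrt k$, integrate over the whole space.

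*Part 2.* Diagonalize $\langle T,\xi\rangle=\sum_l(u_l(g_l^2-1)+v_lg_l)$. Here $\max|u_l|\lesssim\|T\|/\sqrt k$ and $\sum(u_l^2+v_l^2)\lesssim\|T\|^2$. By (8), for $T$ in a bounded set,
$$\mathbb Ee^{i\langle T,\xi\rangle}=\exp\big(-\tfrac12\operatorname{Var}\langle T,\xi\rangle+O(k^{-1/2})\big).$$
The bound (9) also holds without reweighting. By Fourier inversion, the density of $\xi$ is uniformly within $o(1)$ of the centred Gaussian density with the same covariance. So the density of $M/\sqrt k$ is bounded below on the ball of radius 2.

Finally, $\mathcal D$ contains a smooth submanifold of codimension $\kappa$ inside the unit ball. For $h\le1$, the $h$-neighbourhood of this submanifold has volume $\gtrsim h^\kappa$. ∎

**Lemma 4.** *Fix $\varepsilon>0$. Let $n<n'$, $a\ge1$ and $a'\ge(n'/2)^\varepsilon$. Then*
$$\mathbb P(\rho(M_n)\le a\mid W)\gtrsim(a/\sqrt n)^\kappa\quad\text{if }a\le\sqrt n,\tag{10}$$
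$$\mathbb P(\rho(M_n)\le a)\lesssim(a/\sqrt n)^\kappa,\tag{11}$$
$$\mathbb P\big(\rho(M_n)\le a,\ \rho(M_{n'})\le a'\big)\lesssim\Big(\frac a{\sqrt n}\Big)^\kappa\min\Big\{1,\Big(\frac{a'}{\sqrt{n'-n}}\Big)^\kappa\Big\}.\tag{12}$$

*Proof.* Given $W$ and $F$, the matrix $M_n$ has the form in Lemma 3, with $k=n$ and
$$R=R_n/\ell,\qquad B=\ell^{-1/2}\Phi_nR_n,\qquad H=\Phi_nR_n\Phi_n^T-(1-1/\ell)(\operatorname{tr}R_n)I .$$
Take $\Lambda$ large. By (3), $\|B\|_F\le\Lambda\sqrt n$ w.o.p., and given $W$ we have $\|H\|_F\le\Lambda\sqrt n$ with probability at least $3/4$. Part 2 of Lemma 3 gives (10). Part 1 with $Q=1$ gives (11), the exceptional probability being absorbed because $a\ge1$.

For (12), put $k=n'-n$. If $k\le a'^2$, use (11). Otherwise $k\ge(n'/2)^{2\varepsilon}$. Split $R_{n'}$ into blocks $R_{11},R_{12},R_{21},R_{22}$ according to $n'=n+k$, and let $\Phi'$ consist of the last $k$ columns of $\Phi_{n'}$.

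Condition on $W$, $F$ and $V_n$, which determine $M_n$. As a function of the last $k$ columns of $V^\circ_{n'}$, the matrix $M_{n'}$ has the form in Lemma 3, with
$$R=R_{22}/\ell,\qquad B=\ell^{-1/2}(U_nR_{12}+\Phi'R_{22}).$$
Both $R_{12}$ and $R_{22}$ have bounded norm and rank at most $k$. By (3), $\|B\|_F\le\Lambda\sqrt k$ except with probability $O(k^{-D})$ for every $D$. This is negligible, since the right side of (12) is at least $(n')^{-\kappa}$. Part 1 of Lemma 3, which is uniform in $H$, and (11) now give (12). ∎

**Lemma 5.** *Fix $\varepsilon>0$. For $j$ in a set $\mathcal J$ of integers, let $a_j\in[2^{\varepsilon j},2^{j/2}]$ and $\eta_j=2^{-j/2}a_j$. Put*
$$w_j=1/\log(e/\eta_j)\ \text{ if }r=1,\qquad w_j=\eta_j^{\kappa-2}\ \text{ if }r\ge2 .$$
*If $\sum_{j\in\mathcal J}w_j=\infty$, then with positive probability infinitely many of the events*
$$\mathcal A_n=\mathcal G_n\cap\{\rho(M_n)\le a_j\},\qquad n\in I_j,\ j\in\mathcal J,$$
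*occur.*

*Proof.* Discard finitely many $j$, and let $Z_j=\sum_{n\in I_j}\mathbf 1_{\mathcal A_n}$. By (5), (10) and (11), $\mathbb EZ_j\asymp2^j\eta_j^\kappa$. By (12),
$$\mathbb EZ_j^2\lesssim2^j\eta_j^\kappa\Big(1+\sum_{1\le k<2^j}\min\{1,(a_j^2/k)^{\kappa/2}\}\Big).$$
The bracket is $O(a_j^2\log(e/\eta_j))$ if $\kappa=2$, and $O(a_j^2)$ if $\kappa>2$. In both cases $\mathbb EZ_j^2\lesssim(\mathbb EZ_j)^2/w_j$. For $j'\ge j+2$, (12) gives $\mathbb EZ_jZ_{j'}\lesssim\mathbb EZ_j\,\mathbb EZ_{j'}$.

Thus $T_j=w_jZ_j/\mathbb EZ_j$ satisfies
$$\mathbb ET_j=w_j,\qquad\mathbb ET_j^2\lesssim w_j,\qquad\mathbb ET_jT_{j'}\lesssim w_jw_{j'}\quad(j'\ge j+2).$$
Adjacent terms are handled by $2T_jT_{j+1}\le T_j^2+T_{j+1}^2$. Hence a partial sum of the $T_j$ with mean $\Sigma$ has second moment $O(\Sigma+\Sigma^2)$. Since $\Sigma\to\infty$, the Paley–Zygmund inequality shows that $\sum_jT_j=\infty$ with positive probability. ∎

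### B.3. Proof of Theorem 1

Take $r=1$, a spike with $m\ge2$, and $a_j=2^{\varepsilon j/2}$. Then $w_j\asymp1/j$, so the series in Lemma 5 diverges. With positive probability, $\mathcal G_n$ and $\{\rho(M_n)\le n^{\varepsilon/2}\}$ occur together infinitely often.

Almost surely, at all large such $n$, Lemma 2 gives a gap in the group below $C_0n^{-1+\varepsilon/2}<n^{-1+\varepsilon}$, and (5) gives $\delta_{n,q+1}>\frac12\beta_cn^{-2/3}$. The event in the theorem therefore has positive probability. It is a tail event of $(\mathsf S_n)$, so its probability is one. ∎

### B.4. Proof of Theorem 2

We have $m_*>r$ and $\kappa-2\ge3$. By monotonicity, the series in the theorem converges if and only if $\sum_jh_{2^j}^{\kappa-2}$ does.

*Case of a divergent series.* Take $\eta_j=\min\{1,h_{2^{j+1}}/C_0\}$ and $\mathcal J=\{j:\eta_j\ge1/j\}$. The omitted indices contribute a finite amount to $\sum_j\eta_j^{\kappa-2}$, so Lemma 5 applies with $a_j=2^{j/2}\eta_j$.

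On $\mathcal A_n$ we have $\rho(M_n)\le nd_n/C_0$, and for these indices $d_n\gtrsim n^{-1/2}/\log n$. By Lemma 2, $\hat q_n^{(r)}<q$ infinitely often with positive probability, hence almost surely.

*Case of a convergent series.* Replacing $h_n$ by $\max\{h_n,1/\log n\}$ preserves convergence and can only increase underestimation, so assume $h_n\ge1/\log n$. Put $\eta_j=\sqrt2\,C_0h_{2^j}$ and $a_j=2^{j/2}\eta_j$. Then $\eta_j\to0$ and $a_j\to\infty$.

Let $\Omega_j$ be the event that $\|W_n\|^2\le b'n$ and $\|F_n\|_F^2\le2qn$ for all $n\in I_j$. It holds w.o.p. By (6), Lemma 2 and the Borel–Cantelli lemma, it is enough to prove, for each group with $m>r$, that
$$\mathbb P\Big(\Omega_j,\ \min_{n\in I_j}\rho(M_n)\le a_j\Big)\lesssim\eta_j^{\kappa-2}.\tag{13}$$

We first bound the increments of $M_n$. Let $n'<n''$ lie in $I_j$, put $k=n''-n'$, and let $\widetilde W$ be $W_{n'}$ padded with zeros to the size of $W_{n''}$. On $\Omega_j$, the matrix $(W_{n''}^TW_{n''}-\widetilde W^T\widetilde W)/n''$ has rank $O(k)$ and bounded norm. Also
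$$\big\|(1/n'-1/n'')\widetilde W^T\widetilde W\big\|_F\lesssim k/\sqrt{n'}\lesssim\sqrt k .$$
The resolvent identity gives $\|R_{n''}-R_{n'}\oplus\theta^{-1}I_k\|_F\lesssim\sqrt k$, and so $\|R_{n''}-R_{n'}\oplus0\|_F\lesssim\sqrt k$. With $s=\kappa+1$, (3) yields
$$\mathbb E\big[\|M_{n''}-M_{n'}\|_F^s;\ \Omega_j\big]\lesssim k^{s/2}.\tag{14}$$

Now cut $I_j$ into $O(\eta_j^{-2})$ intervals of at most $a_j^2$ integers. Fix one of them, with first point $n$, and put $\mathcal E_i=\Omega_j\cap\{\rho(M_n)\le2^ia_j\}$ for $i\ge1$. Conditionally on $W$ and $F$, apply part 1 of Lemma 3 to $M_n$, taking for $Q$ an entry of $M_{n''}-M_{n'}$. Jensen's inequality and (14) give
$$\mathbb E\big[\|M_{n''}-M_{n'}\|_F^s;\ \mathcal E_i\big]\lesssim(n''-n')^{s/2}(2^i\eta_j)^\kappa .$$

Let $\Delta$ be the maximum of $\|M_{n'}-M_n\|_F$ over the interval. By binary expansion, $M_{n'}-M_n$ is a sum containing at most one dyadic increment of each length $2^l\le a_j^2$. There are at most $a_j^22^{-l}$ such increments of length $2^l$. Since $s>2$, Minkowski's inequality gives
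$$\mathbb E[\Delta^s;\mathcal E_i]^{1/s}\lesssim\sum_{2^l\le a_j^2}\big(a_j^22^{-l}\,2^{ls/2}(2^i\eta_j)^\kappa\big)^{1/s}\lesssim a_j(2^i\eta_j)^{\kappa/s}.$$

Suppose that $\Omega_j$ holds and that $\rho(M_{n'})\le a_j$ somewhere in the interval. Since $\rho$ is 1-Lipschitz, either $\mathcal E_1$ holds, or for some $i\ge2$ both $\mathcal E_i$ and $\Delta\ge2^{i-2}a_j$ hold. By (11) and Markov's inequality, this has probability
$$\lesssim\eta_j^\kappa\Big(1+\sum_{i\ge2}2^{i(\kappa-s)}\Big)\lesssim\eta_j^\kappa .$$
Summing over the $O(\eta_j^{-2})$ intervals proves (13). ∎

## Appendix C. Proofs of Theorems 3 and 4

We use the notation of Proposition 2. Fix a small $\varepsilon>0$ and put $\omega=n^{-1/3+2\varepsilon}$.

**Lemma 6.** *For fixed $i$, w.o.p. $\zeta_i\ge-(\log n)^{3/5}$.*

*Proof.* Assume $P\le N$. By [DuE02], the singular values of $G$ are distributed as those of a lower bidiagonal matrix $B$ with independent entries $B_{ll}\sim\chi_{N-l+1}$ and $B_{l+1,l}\sim\chi_{P-l}$.

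Let $l_0=\lceil n^{1/3}\rceil$. For $1\le a\le i$, let $w^a$ be the unit vector proportional to $|\sin(\pi l/l_0)|$ on $(a-1)l_0<l<al_0$ and zero elsewhere. The compression of $B$ to these vectors is diagonal, so its $i$th singular value is at least $\min_a(w^a)^TBw^a$.

Since $\mathbb E\chi_k\ge\sqrt{k-1}$, each $(w^a)^TBw^a$ has mean at least
$$\sqrt{N-il_0}+\sqrt{P-il_0}\,\cos(\pi/l_0)=\sqrt\mu-O(n^{-1/6}).$$
It is a Lipschitz function of independent standard Gaussians, with constant $O(l_0^{-1/2})=O(n^{-1/6})$. Gaussian concentration gives $\mathbb P(\zeta_i<-t)\lesssim e^{-c_1t^2}$ for some $c_1>0$ and all $t\ge0$. ∎

**Lemma 7.** *Let $x$ be deterministic with $|x-\mu|\le n^{1/3+\varepsilon}$. W.o.p., if $\nu_1\le x-n^{1/3-\varepsilon}$, then*
$$\sum_{i\le P}\frac1{x-\nu_i}=\sqrt{P/\mu}+O(\omega),\qquad\sum_{i\le P}\frac1{(x-\nu_i)^2}=O(\omega^2).$$

*Proof.* Take $z=x+in^{1/3-\varepsilon}$ in Proposition 2(c). The main term there equals $\sqrt{P/\mu}$ at $z=\mu$, and it is $\frac12$-Hölder in $z/N$ near the edge. Hence $\sum_i(z-\nu_i)^{-1}=\sqrt{P/\mu}+O(\omega)$ w.o.p.

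Taking imaginary parts and using $|z-\nu_i|\le\sqrt2(x-\nu_i)$, we get $(\operatorname{Im}z)\sum_i(x-\nu_i)^{-2}=O(\omega)$. This proves the second claim. It also bounds the cost of replacing $z$ by $x$ in the first sum. ∎

**Lemma 8.** *If $0\le n'-n\le n^{2/3-4\varepsilon}$, then w.o.p. $\zeta_{n',1}\ge\zeta_{n,1}-1$.*

*Proof.* Pass from $W_n$ to $W_{n'}$ in $k=O(n'-n)$ steps, each adding one row or one column. Suppose that a column is added to the current matrix $G$. Its coordinates $g_i$ in an eigenbasis of $GG^T$ are standard Gaussian and independent of the past. The new largest eigenvalue $\nu'$ solves $\sum_ig_i^2/(\nu'-\nu_i)=1$.

Put $x=\mu+n^{1/3+\varepsilon}$. By Proposition 2(b), w.o.p. $\nu'\le x-n^{1/3}$. Lemma 7 and (3) then give
$$\frac{g_1^2}{\nu'-\nu_1}\le1-\sum_{i\ge2}\frac{g_i^2}{x-\nu_i}=\sqrt{N/\mu}+O_\prec(\omega).$$
In the same step, $\mu$ increases by $\sqrt{\mu/N}+O(1/n)$. So $\nu_1-\mu$ increases by at least $\sqrt{\mu/N}\,(g_1^2-1)-O_\prec(\omega)$. Rows are treated by transposition.

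The variables $g_1$ of successive steps are independent. The total decrease of $\nu_1-\mu$ is therefore at most $O_\prec(\sqrt k+k\omega)=O_\prec(n^{1/3-2\varepsilon})$. We conclude using $\tau_{n'}/\tau_n=1+O(n^{-1/3})$ and $\zeta_{n,1}=O_\prec(1)$. ∎

**Lemma 9.** *If $n^{2/3+4\varepsilon}\le n'-n\le n$ and $t,t'\in[0,\log n]$, then for every $D$,*
$$\mathbb P(\zeta_{n',1}>t'\mid\zeta_{n,1}=t)\le\mathbb P(\zeta_{n',1}>t'-n^{-\varepsilon/2})+O(n^{-D}).$$

*Proof.* Let $W_n$ and $W_{n'}$ have sizes $P\times N$ and $P'\times N'$. Put $k=n'-n$, $x=\mu_n+t\tau_n$ and $y=\mu_{n'}+t'\tau_{n'}$. By Lemma 1 it suffices to bound $\mathbb P(\|G^x\|^2>y)$, where
$$G^x=\begin{pmatrix}\sqrt x&u^T\\v&\widetilde G\end{pmatrix}.$$
Here $u,v,\widetilde G$ are independent, $\widetilde G$ is standard Gaussian, $|u|^2\sim\chi^2_{N'-N}$ and $|v|^2\sim\chi^2_{P'-P}$. By orthogonal invariance, we may take the directions of $u$ and $v$ to be independent and uniform.

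Since $\widetilde G$ is distributed as a submatrix of $W_{n'}$,
$$\mathbb P(\|\widetilde G\|^2>y-n^{1/3-\varepsilon})\le\mathbb P(\zeta_{n',1}>t'-n^{-\varepsilon/2}).$$
It remains to show that, w.o.p., $\|\widetilde G\|^2\le y-n^{1/3-\varepsilon}$ implies $\|G^x\|^2<y$.

Taking a Schur complement in $\begin{pmatrix}\sqrt yI&-G^x\\-(G^x)^T&\sqrt yI\end{pmatrix}$, the inequality $\|G^x\|^2<y$ is then equivalent to
$$A_1<\sqrt y\qquad\text{and}\qquad(\sqrt y-A_1)(\sqrt y-A_2)-(\sqrt x+A_3)^2>0,\tag{15}$$
where
$$A_1=\sqrt y\,u^T(y-\widetilde G^T\widetilde G)^{-1}u,\quad A_2=\sqrt y\,v^T(y-\widetilde G\widetilde G^T)^{-1}v,\quad A_3=v^T(y-\widetilde G\widetilde G^T)^{-1}\widetilde Gu .$$

Write the two directions as normalized Gaussian vectors. Apply (3), and apply Lemma 7 to $\widetilde G$ and to its transpose. Since $\sqrt k\le k\omega$, we obtain
$$(A_1,A_2,A_3)=\Big(\frac{N'-N}{\sqrt{N'}},\ \frac{P'-P}{\sqrt{P'}},\ 0\Big)+O_\prec\Big(\frac{k\omega}{\sqrt n}\Big).$$
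Up to errors of the same order, $\sqrt y=\sqrt{N'}+\sqrt{P'}$ and $\sqrt x=\sqrt N+\sqrt P$. So the first condition in (15) holds. The expression in the second equals, up to $O_\prec(k\omega)$,
$$\Big(\frac N{\sqrt{N'}}+\sqrt{P'}\Big)\Big(\sqrt{N'}+\frac P{\sqrt{P'}}\Big)-(\sqrt N+\sqrt P)^2=\frac{(\sqrt{N'P'}-\sqrt{NP})^2}{\sqrt{N'P'}}.$$
This is $\gtrsim k^2/n\ge n^{2\varepsilon}k\omega$, which dominates the error. ∎

### C.1. Proof of Theorem 3

*Upper bound.* Let $C>2^{-2/3}$, and choose $a\in(1,3)$ with $\frac23aC^{3/2}>1$. Put $n_l=\lfloor l^a\rfloor$. By Proposition 2(b) and the Borel–Cantelli lemma, almost surely $\zeta_{n_l,1}\le C(\log n_l)^{2/3}$ for all large $l$.

For small $\varepsilon$ we have $n_{l+1}-n_l\le n_l^{2/3-4\varepsilon}$ eventually. Lemma 8 then gives $\limsup_n\zeta_{n,1}/(\log n)^{2/3}\le C$. The upper bound follows from (4) and Lemma 6.

*Lower bound.* Let $0<C<2^{-2/3}$, so that $\gamma=\frac23C^{3/2}<\frac13$. Choose $\varepsilon$ with $\gamma+4\varepsilon<\frac13$. There is $t_n\in[C(\log n)^{2/3},C(\log n)^{2/3}+1]$ such that
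$$\mathbb P(\zeta_{n,1}>t_n-n^{-\varepsilon/3})\le2\pi_n,\qquad\text{where }\pi_n=\mathbb P(\zeta_{n,1}>t_n)=n^{-\gamma+o(1)} .$$
Otherwise the tail probability would double $\lfloor n^{\varepsilon/3}\rfloor$ times across this interval and exceed one.

Let $\mathcal B_n=\{t_n<\zeta_{n,1}\le\log n,\ \zeta_{n,2}\le0\}$. Lemma 1 and Proposition 2(b) give $\mathbb P(\mathcal B_n)\gtrsim\pi_n$. For $n,n'\in I_j$ with $n'-n\ge n^{2/3+4\varepsilon}$, Lemma 9 gives $\mathbb P(\mathcal B_n\cap\mathcal B_{n'})\le3\pi_n\pi_{n'}$.

Put $Z=\sum_{n\in I_j}\mathbf 1_{\mathcal B_n}$ and $\Sigma=\sum_{n\in I_j}\pi_n=2^{j(1-\gamma+o(1))}$. Then
$$\mathbb EZ\gtrsim\Sigma,\qquad\mathbb EZ^2\lesssim2^{j(2/3+4\varepsilon)}\Sigma+\Sigma^2\lesssim\Sigma^2 .$$
So $\mathbb P(Z>0)\gtrsim1$ for all large $j$, and $\mathcal B_n$ occurs infinitely often with positive probability. By (4), $\limsup_n\delta_{n,q+1}/e_n\ge C$ with positive probability. The zero–one law makes this probability one.

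*Conclusion.* Let $C$ tend to $2^{-2/3}$ from each side. ∎

### C.2. Proof of Theorem 4

*Part 1.* Put $d=\frac12\beta_cn^{-2/3}$. If $d_n\le d$, then (2) and (5) bound the error probability below by a constant. If $d_n>d$, then Lemma 2 and (10) give
$$\mathbb P(\hat q_n^{(r)}<q)\ge\mathbb P\big(\rho(M_n)\le nd/C_0\big)-O(n^{-D})\gtrsim n^{-\kappa/6}.$$

*Part 2.* We estimate the two events in (2). If $m_*\le r$, the first has probability $O(n^{-D})$ for every $D$, by (6). If $m_*>r$, then (6), Lemma 2, (10) and (11) show that its probability is $\asymp(\sqrt n\,e_n)^\kappa=n^{-\kappa/6+o(1)}$.

By (4) and Lemma 6, up to events of probability $O(n^{-D})$, the second event implies $\zeta_{n,1}\ge(C-o(1))(\log n)^{2/3}$. It is in turn implied by
$$\zeta_{n,1}\ge(C+o(1))(\log n)^{2/3}\quad\text{and}\quad\zeta_{n,2}\le0,$$
for a suitable deterministic $o(1)$. By Proposition 2(b) and Lemma 1, its probability is $n^{-\frac23C^{3/2}+o(1)}$. ∎
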